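# Exact moment conditions for recursive kernel regression with stationary spatial errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strong pointwise consistency of recursive kernel regression estimators on $\mathbb Z^N$, conditionally on an i.i.d. design. The kernel is nonnegative with compact support. The errors may form any stationary ergodic field, with no mixing assumption. For $N\ge2$, polynomial bandwidths and rectangles of arbitrary shape, the exact moment condition is $\mathbb E|\varepsilon|(\log^+|\varepsilon|)^{N-1}<\infty$. For sites enumerated cube by cube and kernels nonincreasing along rays, we find the exact condition for consistency uniformly over a wide band of regular bandwidth sequences. Both conditions are the same as for independent errors. In contrast, for a single regular bandwidth sequence with $nh_n^d=n^{o(1)}$, a first moment is not sufficient for the Devroye–Wagner estimator. We determine its exact moment condition when $\sum_{j\le n}h_j^d$ grows regularly between $(\log n)^{1+\delta}$ and $\exp((\log n)^{1-\delta})$. These results give sharp endpoint forms of Bourgain's random ergodic theorem.

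*Keywords:* Regression estimation; Spatial data; Stochastic approximation algorithm; Uniform in bandwidth consistency; Random ergodic theorem

## 1. Introduction

Recursive kernel estimators go back to Wolverton and Wagner (1969), and regression versions were studied by Devroye and Wagner (1980). For independent observations their strong consistency is well understood: with suitable weights, a first moment of the response is enough (Walk, 2001). Kernel estimation for random fields is usually developed under mixing conditions; see Tran (1990) and Hallin et al. (2004). Consistency uniformly in the bandwidth, which justifies data-driven choices, was established by Einmahl and Mason (2005) for nonrecursive estimators and independent data. Bouzebda and Slaoui (2018) introduced a recursive spatial version of the Einmahl–Mason process, indexed either by rectangles or by an enumeration of the sites. They obtained its asymptotic normality, an almost sure rate and the optimal bandwidth.

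This paper asks what the strong consistency of these estimators requires when the errors are only stationary and ergodic.

We first fix the notation. Consider the model
$$Y_{\mathbf i}=r(X_{\mathbf i})+\varepsilon_{\mathbf i},\qquad \mathbf i\in\mathbb Z^N,\quad X_{\mathbf i}\in\mathbb R^d .$$
Write $\mathcal I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$ and $\widehat{\mathbf n}=n_1\cdots n_N$. The notation $\mathbf n\to\infty$ means $\min_l n_l\to\infty$, with no restriction on the shape of the rectangle. Given positive bandwidths $(h_n)$, positive weights $(w_n)$ and sites $s_1,s_2,\dots$, put
$$\widehat r_{\mathbf n}(x)=\frac{\sum_{\mathbf i\in\mathcal I_{\mathbf n}}w_{\widehat{\mathbf i}}\,h_{\widehat{\mathbf i}}^{-d}K\big((x-X_{\mathbf i})/h_{\widehat{\mathbf i}}\big)Y_{\mathbf i}}{\sum_{\mathbf i\in\mathcal I_{\mathbf n}}w_{\widehat{\mathbf i}}\,h_{\widehat{\mathbf i}}^{-d}K\big((x-X_{\mathbf i})/h_{\widehat{\mathbf i}}\big)},\tag{1.1}$$
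$$\widetilde r_{n,h}(x)=\frac{\sum_{j\le n}w_jh_j^{-d}K\big((x-X_{s_j})/h_j\big)Y_{s_j}}{\sum_{j\le n}w_jh_j^{-d}K\big((x-X_{s_j})/h_j\big)},\tag{1.2}$$
with $0/0=0$. These are ratios of the processes of Bouzebda and Slaoui (2018), parametrized by their weights. After division by $\sum_{j\le n}w_j$, both sums in (1.2) obey the stochastic approximation recursion with stepsizes $\gamma_n=w_n/\sum_{j\le n}w_j$.

We hold the design $(X_{\mathbf i})$ fixed and require consistency for *all* error fields satisfying a given moment condition. For the window kernel and $w_n=h_n^d$, this is a question about ergodic averages along a random set of sites.

For $N=1$, Bourgain (1988) proved that such averages converge for functions in $L^p$, $p>1$, even when the $n$th site is selected with probability as small as $(\log n)^\beta/n$, $\beta>0$. The endpoint is more delicate. LaVictoire (2009) reached $L^1$ for probabilities $n^{-\alpha}$ with $\alpha<1/2$. LaVictoire et al. (2014) extended his result to one-parameter averages on $\mathbb Z^N$, and Burstein et al. (2026) treat the critical exponent $\alpha=1/2$. The usual optimal bandwidth corresponds to $\alpha=d/(d+4)$. Among deterministic sparse sequences, some are good in $L^1$ (Christ, 2011), while the squares are not (Buczolich and Mauldin, 2010).

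We prove the multiparameter endpoint theorem for every $\alpha<1$. The same method gives the exact condition for uniformity in the bandwidth. In one parameter, we show that the $L^1$ theorem is false for regular probabilities $n^{-1+o(1)}$, and we identify the space that replaces $L^1$ over most of that range. We are not aware of earlier results of these kinds.

Section 2 states the assumptions and the theorems. Section 3 discusses their scope, and Section 4 contains the proofs.

## 2. Assumptions and main results

We use two classes of sequences. The first is due to Galambos and Seneta (1973).

**Definition 1.** A positive sequence $(v_n)$ belongs to $\mathcal{GS}(b)$ if $n(1-v_{n-1}/v_n)\to b$. Such a sequence is regularly varying with index $b$.

**Definition 2.** A positive nondecreasing sequence $u=(u_n)$ is *admissible* if $u_n/(\log n)^{1+\delta}$ is eventually nondecreasing for some $\delta>0$. In that case we set
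$$T_u(v)=\min\{n:u_n\ge v\},\qquad \Lambda_u(v)=\max\{e,\log T_u(v)\}.$$

Our assumptions are as follows.

**(A1)** $K:\mathbb R^d\to[0,1]$ is Borel, has compact support, and $\int K>0$.

**(A2)** The $X_{\mathbf i}$ are i.i.d. with a bounded density $g$. On an open set $D$, the functions $g$ and $r$ are continuous and $g>0$.

**(A3)** $\{s_1,\dots,s_{m^N}\}=\{1,\dots,m\}^N$ for every $m\ge1$.

**(A4)** $(w_n)\in\mathcal{GS}(b)$ for some $b>-1$.

An *error field* is a strictly stationary real field $(\varepsilon_{\mathbf i})$ that is ergodic under the group of all shifts and has $\mathbb E\varepsilon_{\mathbf 0}=0$. The symbols $\mathbb P$, $\mathbb E$ and "a.s." refer to the errors, with the design fixed. In the phrase "for almost every design", the exceptional set does not depend on the error field.

We begin with rectangles.

**Theorem 1.** *Let $N\ge2$ and $x\in D$. Assume (A1), (A2), (A4), and $(h_n)\in\mathcal{GS}(-a)$ with $0<a<1/d$. For almost every design, the following hold.*

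*(i) For every error field such that*
$$\mathbb E|\varepsilon_{\mathbf 0}|(\log^+|\varepsilon_{\mathbf 0}|)^{N-1}<\infty,\tag{2.1}$$
*we have $\widehat r_{\mathbf n}(x)\to r(x)$ a.s. as $\mathbf n\to\infty$.*

*(ii) For every i.i.d. error field violating (2.1), $\limsup_{\mathbf n\to\infty}|\widehat r_{\mathbf n}(x)|=\infty$ a.s.*

We next consider uniformity in the bandwidth, which for a recursive estimator is a whole sequence. Fix $A>0$ and positive sequences $\underline h_j\le\overline h_j$ with $\overline h_j\to0$. Let $\mathcal H$ be the set of sequences $h$ such that
$$\underline h_j\le h_j\le\overline h_j,\qquad |\log(h_j/h_i)|\le A\log(j/i)\quad(1\le i\le j).$$

**Theorem 2.** *Let $N\ge1$ and $x\in D$. Assume (A1)–(A4), and $K(tz)\ge K(z)$ for all $z$ and $0<t\le1$. Suppose that $u_j=j\underline h_j^d$ is admissible. For almost every design, the following hold.*

*(i) For every error field such that*
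$$\mathbb E|\varepsilon_{\mathbf 0}|\Lambda_u(|\varepsilon_{\mathbf 0}|)<\infty,\tag{2.2}$$
*we have $\sup_{h\in\mathcal H}|\widetilde r_{n,h}(x)-r(x)|\to0$ a.s.*

*(ii) Suppose also that $\underline h,\overline h\in\mathcal H$, and that $j\overline h_j^d\ge u_{\lceil j^{1+\eta}\rceil}$ for some $\eta>0$ and all large $j$. Then, for every i.i.d. error field violating (2.2), the supremum in (i) has infinite upper limit a.s.*

For the band $j^{-a_2}\le h_j\le j^{-a_1}$, with $0<a_1<a_2<1/d$ and $A\ge a_2$, the exact condition is therefore $\mathbb E|\varepsilon_{\mathbf 0}|\log^+|\varepsilon_{\mathbf 0}|<\infty$. If instead $u_j=(\log j)^\beta$ for large $j$, with $\beta>1$, then (2.2) reads $\mathbb E|\varepsilon_{\mathbf 0}|^{1+1/\beta}<\infty$.

In both theorems, arbitrary dependence costs nothing. The situation changes for one enumeration and one bandwidth sequence. We use the Devroye–Wagner weights, for which a first moment suffices with independent data.

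Call $\Phi:[0,\infty)\to[0,\infty)$ a *gauge* if it is nondecreasing and $\Phi(v)\ge v$.

**Theorem 3.** *Let $N\ge1$ and $x\in D$. Assume (A1)–(A3). Let $h_n\downarrow0$ and $w_n=h_n^d$, and suppose that $W_n=\sum_{j\le n}h_j^d$ is admissible. For almost every design, the following hold.*

*(i) For every error field with $\mathbb E|\varepsilon_{\mathbf 0}|\log\Lambda_W(|\varepsilon_{\mathbf 0}|)<\infty$, we have $\widetilde r_{n,h}(x)\to r(x)$ a.s.*

*(ii) Let $\Phi$ be any gauge such that*
$$\limsup_{v\to\infty}\frac{v}{\Phi(v)}\log\frac{\Lambda_W(v)}{\log v}=\infty.\tag{2.3}$$
*There is an error field, which is a factor of an i.i.d. field, such that $\mathbb E\Phi(|\varepsilon_{\mathbf 0}|)<\infty$ and $\limsup_n\widetilde r_{n,h}(x)=+\infty$ a.s.*

*(iii) If $h_n^d\log n=O(1)$, then for every error field, a.s., $\widetilde r_{n,h}(y)\to r(y)$ for Lebesgue almost every $y\in D$.*

Say that a gauge $\Phi$ *suffices* if $\widetilde r_{n,h}(x)\to r(x)$ a.s. for every error field with $\mathbb E\Phi(|\varepsilon_{\mathbf 0}|)<\infty$.

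**Corollary 1.** *Under the assumptions of Theorem 3, the following hold for almost every design.*

*(i) If $\liminf_n\log W_n/\log n=0$, then $\Phi(v)=v$ does not suffice.*

*(ii) If $\log W_n\le(\log n)^\beta$ for some $\beta<1$ and all large $n$, then $\Phi$ suffices if and only if*
$$\liminf_{v\to\infty}\frac{\Phi(v)}{v\log\Lambda_W(v)}>0 .$$

Finally, we state the consequences for ergodic theory. Select sites independently. A class of functions is *good* for the selected set if, for every ergodic probability-preserving action and every $f$ in the class, the averages of $f$ over the selected sites of $\mathcal I_{\mathbf n}$ converge almost everywhere to $\int f$.

**Corollary 2.** *In each case below, the assertion holds almost surely.*

*(i) Let $N\ge2$, and select $\mathbf i$ with probability $\widehat{\mathbf i}^{-\alpha}$, where $0<\alpha<1$. Then $L(\log L)^{N-1}$ is good.*

*(ii) Let $N=1$, and select each large $n$ with probability $n^{-1}\exp((\log n)^\beta)$, where $0<\beta<1$. Then $L\log\log L$ is good.*

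*(iii) Let $N=1$, and select each large $n$ with probability $n^{-1}(\log n)^\beta$, where $\beta>0$. Then $L\log L$ is good.*

*In each case, every good class of the form $\{f:\int\Phi(|f|)<\infty\}$, with $\Phi$ a gauge, is contained in the stated one. In particular, $L^1$ is not good in (ii) or (iii).*

## 3. Concluding remarks

One mechanism lies behind these results. A random trigonometric polynomial of degree $M$ can exceed its typical size by the factor $\sqrt{\log M}$ of Salem and Zygmund (1954). This factor obstructs the classical truncation proof of the strong law. For a family of independent polynomials, however, the logarithm is added only once to the sum of their squares. Rectangles of different shapes, different bandwidths and different points $y$ each supply enough polynomials to absorb it. When there is only one polynomial per scale, Theorem 3(ii) shows that the loss can be real.

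The order of the quantifiers matters. The field in Theorem 3(ii) is built from the design. If the error law is fixed before an independent design is drawn, one can condition on the errors and use strong laws for independent summands.

Our bounds do not match for a single bandwidth sequence at a fixed point when $\log W_n=(\log n)^{1-o(1)}$. In particular, for $h_n^d=n^{-\alpha}$ with $1/2<\alpha<1$, we prove that $L\log\log L$ suffices at each point and that $L^1$ suffices at almost every point. We do not decide whether $L^1$ suffices at each point. Dependent covariates are not treated here.

## 4. Proofs

### 4.1. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. We write $\mathbb P_X,\mathbb E_X$ for probability and expectation over the design. Put
$$\kappa_{\mathbf i}(h)=K((x-X_{\mathbf i})/h),\qquad p(h)=\mathbb E_X\kappa_{\mathbf i}(h),\qquad c_x=g(x)\int K .$$
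Choose $\kappa_*>0$ such that $\{K\ge\kappa_*\}$ has positive measure. By (A1) and (A2),
$$p(h)\le\mathbb P_X(\kappa_{\mathbf i}(h)>0)\le Ch^d,\qquad p(h)\sim c_xh^d,\qquad \mathbb P_X(\kappa_{\mathbf i}(h)\ge\kappa_*)\ge ch^d.\tag{4.1}$$
The first bound holds for all $h$, and the other two relations hold as $h\to0$.

Throughout, $\zeta$ is a nonnegative stationary field. For each positive assertion, we replace $Y$ in the numerator by an ergodic $\zeta$ satisfying the relevant moment condition. We show that this sum, divided by a deterministic quantity tending to infinity, converges to a fixed positive multiple of $\mathbb E\zeta_{\mathbf 0}$.

The case $\zeta\equiv1$ then handles the denominator. By continuity of $r$ and compactness of the support of $K$, it also shows that the weighted mean of the $r(X_{\mathbf i})$ tends to $r(x)$. In Theorem 2 this holds uniformly over $\mathcal H$. The cases $\zeta=\varepsilon^\pm$ complete the argument. For the same reason, the negative assertions concern only the weighted mean of the errors.

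We use the following ergodic theorems; see Krengel (1985, Chapter 6). Let $\zeta$ be ergodic.

**(E1)** (Dunford, Zygmund, Fava.) If $\mathbb E\zeta_{\mathbf 0}(1+\log^+\zeta_{\mathbf 0})^{N-1}<\infty$, then $\widehat{\mathbf n}^{-1}\sum_{\mathcal I_{\mathbf n}}\zeta_{\mathbf i}\to\mathbb E\zeta_{\mathbf 0}$ a.s. The supremum $\mathcal M\zeta$ of these averages satisfies
$$\mathbb P(\mathcal M\zeta>\lambda)\le C\,\mathbb E\big[(\zeta_{\mathbf 0}/\lambda)(1+\log^+(\zeta_{\mathbf 0}/\lambda))^{N-1}\big].$$
Consequently, a.s., $\mathcal M\zeta<\infty$ and $\mathcal M(\zeta1_{\{\zeta>v\}})\downarrow0$ as $v\to\infty$.

**(E2)** (Wiener.) If $\mathbb E\zeta_{\mathbf 0}<\infty$, the averages over cubes converge a.s. to $\mathbb E\zeta_{\mathbf 0}$. By (A3) and positivity, $n^{-1}\sum_{j\le n}\zeta_{s_j}\to\mathbb E\zeta_{\mathbf 0}$ a.s.

If $u$ is admissible and $\nu=1/(1+\delta)$, then
$$\Lambda_u(tv)\le Ct^\nu\Lambda_u(v)\qquad(t,v\ge1).\tag{4.2}$$
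Indeed, let $v$ be large, $n=T_u(v)$ and $n'=T_u(tv)>n$. Then $u_{n'-1}\le tu_n$, so $\log(n'-1)\le t^\nu\log n$. Bounded $v$ follow by monotonicity. Our admissible sequences are $O(n)$, so they also satisfy $\Lambda_u(v)\ge\log v-C$.

**Lemma 1.** *Let $t\ge1$. Let $V_{\mathbf i}$ be independent centered random vectors, determined by the design, in a separable complex Hilbert space. Suppose that they are indexed by sites in $[1,e^t]^N$ and that, for every vector $z$,*
$$\|V_{\mathbf i}\|\le L,\qquad\sum\mathbb E_X\|V_{\mathbf i}\|^2\le\Sigma^2,\qquad\sum\mathbb E_X|\langle V_{\mathbf i},z\rangle|^2\le\sigma^2\|z\|^2 .$$
*With $\mathbb P_X$-probability at least $1-e^{-t}$, every square integrable stationary field $\zeta$ satisfies*
$$\mathbb E\Big\|\sum V_{\mathbf i}\zeta_{\mathbf i}\Big\|^2\le C_N(\Sigma^2+\sigma^2t+L^2t^2)\,\mathbb E\zeta_{\mathbf 0}^2 .$$

**Proof.** Put $P(\theta)=\sum V_{\mathbf i}e^{\mathrm i\,\mathbf i\cdot\theta}$. For fixed $\theta$ we have $\mathbb E_X\|P(\theta)\|\le\Sigma$. Talagrand's inequality, in the form of Klein and Rio (2005, Theorem 1.1), gives
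$$\mathbb P_X(\|P(\theta)\|\ge\Sigma+y)\le\exp\Big(-\frac{y^2}{2\sigma^2+4L\Sigma+3Ly}\Big).$$
By Bernstein's inequality for trigonometric polynomials, each partial derivative of $P$ has norm at most $e^t\sup\|P\|$. Thus $\sup\|P\|$ is at most twice the maximum of $\|P\|$ over a grid of mesh $e^{-t}/(2N)$. This grid has at most $e^{Ct}$ points. A union bound gives
$$\sup_\theta\|P(\theta)\|\le C(\Sigma+\sigma\sqrt t+Lt)$$
with probability at least $1-e^{-t}$.

By Herglotz's theorem, $\mathbb E\zeta_{\mathbf i}\zeta_{\mathbf j}=\int e^{\mathrm i(\mathbf i-\mathbf j)\cdot\theta}\,d\mu(\theta)$ for a positive measure $\mu$ of mass $\mathbb E\zeta_{\mathbf 0}^2$. The expectation to be bounded equals $\int\|P\|^2d\mu$. ∎

The next proposition absorbs the logarithm.

**Proposition 1.** *Let $v_k>0$, with $v_{k+1}/v_k$ converging to a finite limit greater than one. Let $m_k\ge ck$ satisfy $m_l\le C(v_l/v_k)^\nu m_k$ for $l\ge k$, where $0<\nu<1$.*

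*For each $k\ge1$, let $\mathcal B_k$ be a family of at most $Cm_k$ disjoint sets of sites in $[1,e^{Cm_k}]^N$. Let $\xi_{k,\mathbf i}\in[0,C]$ be a Borel function of $X_{\mathbf i}$ with mean $p_{k,\mathbf i}$, and suppose that*
$$\sum_{\mathbf i\in B}\mathbb P_X(\xi_{k,\mathbf i}>0)\le Cv_k\qquad(B\in\mathcal B_k).$$
*For almost every design, every $\zeta$ with $\sum_km_kv_k\mathbb P(\zeta_{\mathbf 0}>v_k)<\infty$ satisfies*
$$\max_{B\in\mathcal B_k}\frac1{v_k}\Big|\sum_{\mathbf i\in B}\xi_{k,\mathbf i}\zeta_{\mathbf i}-\sum_{\mathbf i\in B}p_{k,\mathbf i}\zeta_{\mathbf i}1_{\{\zeta_{\mathbf i}\le v_k\}}\Big|\longrightarrow0\quad\text{a.s.}$$

**Proof.** Let $(e_B)$ be the standard basis of $\ell^2(\mathcal B_k)$, and put $V_{\mathbf i}=(\xi_{k,\mathbf i}-p_{k,\mathbf i})e_B$ for $\mathbf i\in B$. Lemma 1 applies with
$$\Sigma^2=Cm_kv_k,\qquad\sigma^2=Cv_k,\qquad L=C,\qquad t=Cm_k .$$
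Since $m_k\le Cv_k$, its bound is of order $m_kv_k$. By the Borel–Cantelli lemma, for almost every design, all large $k$ and all $\zeta$,
$$\mathbb E\sum_{B\in\mathcal B_k}\Big|\frac1{v_k}\sum_{\mathbf i\in B}(\xi_{k,\mathbf i}-p_{k,\mathbf i})\zeta_{\mathbf i}1_{\{\zeta_{\mathbf i}\le v_k\}}\Big|^2\le\frac{Cm_k}{v_k}\,\mathbb E\zeta_{\mathbf 0}^21_{\{\zeta_{\mathbf 0}\le v_k\}}.$$
The right side is summable in $k$, because
$$\mathbb E\zeta_{\mathbf 0}^21_{\{\zeta_{\mathbf 0}\le v_k\}}\le C+C\sum_{l<k}v_l^2\,\mathbb P(\zeta_{\mathbf 0}>v_l),\qquad\sum_{k>l}\frac{m_k}{v_k}\le\frac{Cm_l}{v_l}.$$
Hence the normalized truncated sums tend to zero a.s., uniformly in $B$.

By Chernoff's bound, for almost every design and all large $k$, at most $Cm_kv_k$ sites of $\bigcup\mathcal B_k$ have $\xi_{k,\mathbf i}>0$. The probability that $\zeta_{\mathbf i}>v_k$ at one of them is summable in $k$. Thus, a.s., truncation eventually leaves every sum $\sum_B\xi_{k,\mathbf i}\zeta_{\mathbf i}$ unchanged. ∎

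Below, $\rho>1$ runs through a sequence decreasing to one. The passage from geometric blocks to all indices by positivity follows Etemadi (1981).

### 4.2. Proof of Theorem 1

Extend sequences to real arguments by taking integer parts. Put $q_n=w_nh_n^{-d}$, $\omega(v)=vw_v$ and $\tau=1+b>0$. By Potter's bound for regularly varying functions,
$$\omega(v)\le C(v/v')^{\tau/2}\omega(v')\qquad(1\le v\le v').\tag{4.3}$$

*(i)* Let $\zeta$ be ergodic and satisfy (2.1). Set
$$S_{\mathbf n}=\sum_{\mathcal I_{\mathbf n}}q_{\widehat{\mathbf i}}\,\kappa_{\mathbf i}(h_{\widehat{\mathbf i}})\zeta_{\mathbf i},\qquad S^0_{\mathbf n}=\sum_{\mathcal I_{\mathbf n}}q_{\widehat{\mathbf i}}\,p(h_{\widehat{\mathbf i}})\zeta_{\mathbf i}.$$
We first show that
$$S_{\mathbf n}^0/\omega(\widehat{\mathbf n})\to c_x\tau^{-N}\mathbb E\zeta_{\mathbf 0}\quad\text{a.s.}\tag{4.4}$$
By (E1), the measures $\widehat{\mathbf n}^{-1}\sum_{\mathcal I_{\mathbf n}}\zeta_{\mathbf i}\delta_{(i_1/n_1,\dots,i_N/n_N)}$ converge weakly to $\mathbb E\zeta_{\mathbf 0}$ times Lebesgue measure on $[0,1]^N$. Fix $\eta>0$. By (4.1) and regular variation, the sites with $\widehat{\mathbf i}\ge\eta\widehat{\mathbf n}$ contribute in the limit
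$$c_x\mathbb E\zeta_{\mathbf 0}\int_{[0,1]^N}(t_1\cdots t_N)^b1_{\{t_1\cdots t_N\ge\eta\}}\,dt .$$

Cover the other sites by the boxes $\prod_l(2^{-j_l-1}n_l,2^{-j_l}n_l]$, with $j_l\ge0$, and write $j=\sum_lj_l$. Only boxes with $2^{-j-N}<\eta$ are needed. By (4.3), each contributes at most $C2^{-j\tau/2}\mathcal M\zeta$ to the left side of (4.4). There are at most $(j+1)^{N-1}$ boxes for each $j$. Letting $\eta\to0$ proves (4.4).

For $\mathbf k\in\{0,1,\dots\}^N$, put $|\mathbf k|=\sum_lk_l$ and $B_{\mathbf k}=\mathbb Z^N\cap\prod_l[\rho^{k_l},\rho^{k_l+1})$. If $|\mathbf k|=k$, this block has at most $\rho^{k+N}$ sites, and $\rho^k\le\widehat{\mathbf i}<\rho^{k+N}$ on it. Apply Proposition 1 with
$$\mathcal B_k=\{B_{\mathbf k}:|\mathbf k|=k\},\quad v_k=\rho^kh_{\rho^k}^d,\quad m_k=k^{N-1},\quad\xi_{k,\mathbf i}=\frac{q_{\widehat{\mathbf i}}}{q_{\rho^k}}\kappa_{\mathbf i}(h_{\widehat{\mathbf i}}).$$
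Here $v_{k+1}/v_k\to\rho^{1-ad}>1$, and $m_k\ge k$ because $N\ge2$. The summability condition of the proposition is equivalent to (2.1), since
$$\sum_{k:v_k<z}k^{N-1}v_k\asymp z(\log z)^{N-1}\qquad(z\to\infty).\tag{4.5}$$
Moreover, by (E1),
$$\max_{B\in\mathcal B_k}v_k^{-1}\sum_Bp_{k,\mathbf i}\zeta_{\mathbf i}1_{\{\zeta_{\mathbf i}>v_k\}}\le C\mathcal M(\zeta1_{\{\zeta>v_k\}})\to0 .$$
Since $q_{\rho^k}v_k=\omega(\rho^k)$, each block with $|\mathbf k|=k$ contributes at most $\Delta_k\,\omega(\rho^k)$ in absolute value to $S-S^0$, where $\Delta_k\to0$ a.s.

If $\mathcal I_{\mathbf n}=\bigcup_{\mathbf k\le\mathbf m}B_{\mathbf k}$ and $m=|\mathbf m|$, then (4.3) gives
$$|S_{\mathbf n}-S_{\mathbf n}^0|\le C\omega(\rho^m)\sum_{j=0}^m(j+1)^{N-1}\rho^{-j\tau/2}\Delta_{m-j}=o(\omega(\widehat{\mathbf n})).$$
Every rectangle with large sides lies between two such rectangles whose volume ratio tends to $\rho^N$. Since $S_{\mathbf n}$ is monotone in $\mathbf n$, all limit points of $S_{\mathbf n}/\omega(\widehat{\mathbf n})$ lie within a factor $\rho^{N\tau}$ of the limit in (4.4). Let $\rho\downarrow1$.

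*(ii)* We adapt the argument of Smythe (1973). Take $\rho=2$. By (4.1) and Chernoff's bound, for almost every design and all large $k$, each block with $|\mathbf k|=k$ has at least $cv_k$ sites with $\kappa_{\mathbf i}(h_{\widehat{\mathbf i}})\ge\kappa_*$.

Fix $\lambda$ and $M$. For large $k$, at least $ck^{N-1}$ of these blocks have $\min_lk_l\ge M$. If (2.1) fails, then (4.5) gives $\sum_kk^{N-1}v_k\mathbb P(|\varepsilon_{\mathbf 0}|>\lambda v_k)=\infty$. By independence, there are a.s. infinitely many sites with $\min_li_l\ge2^M$ and
$$q_{\widehat{\mathbf i}}\,\kappa_{\mathbf i}(h_{\widehat{\mathbf i}})|\varepsilon_{\mathbf i}|\ge c\lambda\,\omega(\widehat{\mathbf i}).$$

The weighted error at $\mathbf i$ is an alternating sum of the weighted error sums over the $2^N$ rectangles $\mathcal I_{\mathbf i-\mathbf e}$, $\mathbf e\in\{0,1\}^N$. For large $M$, their denominators are positive and at most $C\omega(\widehat{\mathbf i})$, by part (i). One of the weighted means is therefore at least $c\lambda$ in absolute value. Since $M$ and $\lambda$ are arbitrary, the result follows. ∎

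### 4.3. Proof of Theorem 2

*(i)* Let $\zeta$ be ergodic and satisfy (2.2). Put
$$v_k=\rho^k,\quad m_k=\Lambda_u(v_k),\quad J_l=\mathbb Z\cap[\rho^l,\rho^{l+1}),\quad h_{k,l}=\rho^{(k-l)/d}.$$
Let $\mathcal B_k$ consist of the sets $\{s_j:j\in J_l\}$ with $0\le l\le C_1m_k$, where $C_1$ is chosen below. On the $l$th set, take $\xi_{k,s_j}=\kappa_{s_j}(h_{k,l})$.

Proposition 1 applies, by (4.1), (4.2), the inclusion $s_j\in[1,j]^N$, and the bound $\sum_{v_k<z}m_kv_k\le Cz\Lambda_u(z)$. Combine it with (E2), applied to $\zeta$ and to its truncations at integer levels. We obtain that, a.s.,
$$\frac1{|J_l|h_{k,l}^d}\sum_{j\in J_l}\kappa_{s_j}(h_{k,l})\zeta_{s_j}\to c_x\mathbb E\zeta_{\mathbf 0}\tag{4.6}$$
whenever $k\to\infty$, $h_{k,l}\to0$ and $l\le C_1m_k$.

Given $h\in\mathcal H$ and large $l$, let $k^-$ be the largest and $k^+$ the smallest integer such that $h_{k^-,l}\le h_j\le h_{k^+,l}$ on $J_l$. Then $k^+-k^-\le Ad+2$, and for $j\in J_l$,
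$$u_j\le jh_j^d\le\rho^{Ad+3}v_{k^-}.$$
Hence $k^-\to\infty$ as $l\to\infty$, uniformly in $h$. The same inequality and (4.2) give $l\log\rho\le\log j\le Cm_{k^-}$, which determines $C_1$. Also $h_{k^+,l}\to0$ uniformly, because $\overline h_j\to0$.

Thus (4.6) applies to both $k^-$ and $k^+$. Since $\kappa_{s_j}(h)$ is nondecreasing in $h$, the block averages
$$|J_l|^{-1}\sum_{j\in J_l}h_j^{-d}\kappa_{s_j}(h_j)\zeta_{s_j}$$
are asymptotically within a factor $\rho^{Ad+2}$ of $c_x\mathbb E\zeta_{\mathbf 0}$, uniformly over $\mathcal H$.

Within a block, $w_j$ varies by a factor at most $\rho^{|b|}+o(1)$. Completing or dropping the last block changes $\sum_{j\le n}w_j$ by a factor at most $\rho^{1+b}+o(1)$. Any fixed number of initial terms is bounded uniformly over $\mathcal H$. Summing over the blocks and letting $\rho\downarrow1$ gives
$$\sup_{h\in\mathcal H}\Big|\frac{\sum_{j\le n}w_jh_j^{-d}\kappa_{s_j}(h_j)\zeta_{s_j}}{\sum_{j\le n}w_j}-c_x\mathbb E\zeta_{\mathbf 0}\Big|\to0\quad\text{a.s.}\tag{4.7}$$

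*(ii)* Put $T_k=T_u(2^k)$. For large $k$ and $T_k^{1/(1+\eta)}\le j<T_k$, we have $j\underline h_j^d<2^k\le j\overline h_j^d$. Hence one of the sequences $h=\underline h^{\,1-t}\overline h^{\,t}\in\mathcal H$, $0\le t\le1$, satisfies $jh_j^d=2^k$.

Call such a $j$ *active at level $k$* if $\kappa_{s_j}((2^k/j)^{1/d})\ge\kappa_*$. By (4.1) and Chernoff's bound, for almost every design and all large $k$, at least $c2^k\Lambda_u(2^k)$ indices are active at level $k$.

Let $k(j)$ be the least level at which $j$ is active, when there is one. Fix $\lambda>0$. By (4.2),
$$\#\{j:\lambda2^{k(j)}<z\}\ge c_\lambda z\Lambda_u(z)$$
for large $z$. If (2.2) fails, it follows that $\sum_j\mathbb P(|\varepsilon_{s_j}|>\lambda2^{k(j)})=\infty$. By independence, infinitely many of these events occur a.s.

For such a $j$ and the corresponding $h$, the $j$th weighted error has absolute value at least $\kappa_*\lambda jw_j$. By (4.7), the denominators at times $j-1$ and $j$ are positive and at most $Cjw_j$. One of the two weighted means is therefore at least $c\lambda$ in absolute value. Let $\lambda\to\infty$. ∎

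### 4.4. Proof of Theorem 3(i) and (iii)

Write $\Lambda=\Lambda_W$, $\kappa_j=\kappa_{s_j}(h_j)$, $p_j=p(h_j)$ and $\zeta_j=\zeta_{s_j}$. Put
$$v_k=\rho^k,\quad T_k=T_W(v_k),\quad J_k=\mathbb Z\cap(T_{k-1},T_k],\quad\Lambda_k=\Lambda(v_k).$$
Then $W_{T_k}=v_k+O(1)$ and $ck\le\Lambda_k\le Cv_k$.

Let $\zeta$ be ergodic and integrable. Since $h_j$ is nonincreasing, (E2) and summation by parts give $W_n^{-1}\sum_{j\le n}h_j^d\zeta_j\to\mathbb E\zeta_{\mathbf 0}$ a.s. The same holds for $\zeta1_{\{\zeta>v\}}$, for every integer $v$. Therefore, a.s., for every $x\in D$ and every sequence $z_k\to\infty$,
$$\frac1{W_n}\sum_{j\le n}p_j\zeta_j\to c_x\mathbb E\zeta_{\mathbf 0},\qquad\frac1{v_k}\sum_{J_k}p_j\zeta_j1_{\{\zeta_j>z_k\}}\to0.\tag{4.8}$$
It is thus enough to prove
$$v_k^{-1}\sum_{J_k}(\kappa_j-p_j)\zeta_j\to0.\tag{4.9}$$
Indeed, summing over blocks gives $W_n^{-1}\sum_{j\le n}\kappa_j\zeta_j\to c_x\mathbb E\zeta_{\mathbf 0}$ along $n=T_k$. Positivity and $\rho\downarrow1$ extend this to all $n$.

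*(i)* We split into three ranges, treated by an $L^2$ bound, an $L^1$ bound and an exceptional set, as in Seeger et al. (2003). Put $z_k=v_k/\Lambda_k$. By (4.2), $z_{k+j}\ge c\rho^{(1-\nu)j}z_k$.

Apply the scalar case of Lemma 1 with $\Sigma^2=\sigma^2=Cv_k$, $L=1$ and $t=\Lambda_k$. For almost every design and all large $k$,
$$\mathbb E\Big|\frac1{v_k}\sum_{J_k}(\kappa_j-p_j)\zeta_j1_{\{\zeta_j\le z_k\}}\Big|^2\le\frac C{z_k}\mathbb E\zeta_{\mathbf 0}^21_{\{\zeta_{\mathbf 0}\le z_k\}}.$$
The sum of the right sides is at most $C\mathbb E\zeta_{\mathbf 0}$.

By Chernoff's bound we may also assume that, for large $k$, at most $Cv_k$ indices in $J_k$ have $\kappa_j>0$. Since $\sum_kv_k\mathbb P(\zeta_{\mathbf 0}>v_k)<\infty$, a.s. none of these indices has $\zeta_j>v_k$ once $k$ is large.

For the middle range,
$$\sum_k\mathbb E\frac1{v_k}\sum_{J_k}\kappa_j\zeta_j1_{\{z_k<\zeta_j\le v_k\}}\le C\,\mathbb E\big[\zeta_{\mathbf 0}\,\#\{k:z_k<\zeta_{\mathbf 0}\le v_k\}\big].$$
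If $v_k=tz$ with $t,z\ge1$, then (4.2) gives $z_k\ge ct^{1-\nu}z/\Lambda(z)$. Hence at most $C\log\Lambda(z)$ values of $k$ satisfy $z_k<z\le v_k$. For $z<1$ their number is bounded. The last expectation is therefore finite under the moment condition in (i). Together with (4.8), these three estimates prove (4.9).

*(iii)* Regard $V_j=\kappa_j-p_j$, $j\in J_k$, as functions of $x$ in $L^2(\mathbb R^d)$. Then $\|V_j\|^2\le Ch_j^d$. Young's inequality gives
$$\mathbb E_X|\langle V_j,z\rangle|^2\le\mathbb E_X|\langle\kappa_j,z\rangle|^2\le\|g\|_\infty\|K\|_1^2\,h_j^{2d}\|z\|^2 .$$
On $J_k$ we have $h_j^d\le C/\Lambda_{k-1}\le C/\Lambda_k$. Lemma 1 therefore applies with
$$\Sigma^2=Cv_k,\quad\sigma^2=Cv_k/\Lambda_k,\quad L^2=C/\Lambda_k,\quad t=\Lambda_k .$$
For almost every design and all large $k$,
$$\mathbb E\int\Big|\frac1{v_k}\sum_{J_k}(\kappa_j-p_j)\zeta_j1_{\{\zeta_j\le v_k\}}\Big|^2dx\le\frac C{v_k}\mathbb E\zeta_{\mathbf 0}^21_{\{\zeta_{\mathbf 0}\le v_k\}},$$
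and the right side is summable. In addition, for every design,
$$\mathbb E\int\sum_k\sum_{J_k}1_{\{\kappa_j>0,\ \zeta_j>v_k\}}\,dx\le C\sum_kv_k\mathbb P(\zeta_{\mathbf 0}>v_k)<\infty .$$
Fubini's theorem and (4.8) show that, a.s., (4.9) holds for almost every $x\in D$. ∎

### 4.5. Proof of Theorem 3(ii)

Keep the notation of Section 4.4, with $\rho=2$, and put $R_k=\Lambda_k/k$.

We embed adjacent layers of a Boolean lattice in $\mathbb Z^N$ by taking subset sums of selected sites. Such layers are a standard extremal example for the discrete cube; see Friedman and Tillich (2005). The use of arithmetic independence to produce divergent averages goes back at least to Rudin (1964). Here the layer sizes are tuned so that many scales produce the same average on disjoint sets.

*Step 1: the selected sites have no short relations.* Call $j$ *active* if $\kappa_j\ge\kappa_*$. By (4.1) and Chernoff's bound, there is a negative integer power $c_1$ of two such that, for almost every design and all large $k$, the block $J_k$ has at least $c_12^k$ active indices. Let $A_k$ be the set of sites of the first $c_12^k$ of them. By part (i), we also have $\sum_{j\le T_k}\kappa_j\le C2^k$.

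Consider relations
$$\pm s_{j_1}\pm\cdots\pm s_{j_\ell}=\mathbf 0\tag{4.10}$$
between distinct active indices in $(T_k,T_{2k}]$. The signs and the first $\ell-1$ indices determine the last index. Moreover, $h_j^d\le W_{T_k}/T_k$ for $j>T_k$. For large $k$, the expected number of relations of length $\ell$ is thus at most
$$2^\ell(C4^k)^{\ell-1}\frac{C2^k}{T_k}\le\frac{e^{2k\ell}}{T_k}.$$
The sum over $1\le\ell\le R_k/4$ is at most $2T_k^{-1/2}\le C2^{-k/2}$.

Hence, for almost every design and all large $k$, there is no relation (4.10) of length at most $R_k/4$. Fix such a design. This choice does not depend on $\Phi$.

*Step 2: a field that acts on many scales.* Let $\lambda$ be a positive integer. Suppose that $k$ is large, $R_k\ge256\lambda^2$ and $c_12^{k-1}\ge\lambda$. Put $m=\lfloor\frac12\log_2R_k\rfloor$. Then $m\le k$ and $\lambda2^{m+2}\le R_k/4$.

Let $\mathcal F$ be the family of sets $U\subset A_{k+1}\cup\dots\cup A_{k+m}$ such that
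$$|U\cap A_{k+l}|=\lambda2^l-1\qquad(1\le l\le m).$$
Define $\mathcal E_l$ in the same way, except that the intersection with $A_{k+l}$ has $\lambda2^l$ elements. The families $\mathcal E_1,\dots,\mathcal E_m$ are disjoint, and
$$\frac{|\mathcal E_l|}{|\mathcal F|}=\frac{c_12^{k+l}-\lambda2^l+1}{\lambda2^l}\ge\frac{c_12^{k-1}}\lambda .$$

Let $\mathcal E=\bigcup_l\mathcal E_l$ and $\pi(U)=\sum_{s\in U}s$. Each $U\in\mathcal E$ has at most $\lambda2^{m+1}$ elements. Two distinct members with the same sum would give a relation (4.10) of length at most $R_k/4$. Therefore $\pi$ is injective on $\mathcal E$.

Take i.i.d. Bernoulli variables $(Z_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ with parameter $1/|\mathcal E|$, and define
$$\chi_{\mathbf i}=\max_{U\in\mathcal F}Z_{\mathbf i+\pi(U)} .$$
This field is stationary, and
$$\mathbb P(\chi_{\mathbf 0}=1)\le\frac{|\mathcal F|}{|\mathcal E|}\le\frac{C\lambda}{m2^k}.\tag{4.11}$$

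Let $G$ be the event that $Z_{\pi(U)}=1$ for some $U\in\mathcal E$. By injectivity, $\mathbb P(G)\ge1-e^{-1}$. On $G$, choose such a $U$, say $U\in\mathcal E_l$. For each of the $\lambda2^l$ sites $s\in U\cap A_{k+l}$, we have $U\setminus\{s\}\in\mathcal F$ and $s+\pi(U\setminus\{s\})=\pi(U)$. Hence $\chi_s=1$ at all these sites, and
$$\frac{\sum_{j\le T_{k+l}}\kappa_j\chi_{s_j}}{\sum_{j\le T_{k+l}}\kappa_j}\ge\frac{\kappa_*\lambda2^l}{C2^{k+l}}=c\lambda2^{-k}.\tag{4.12}$$
The constants in (4.11) and (4.12) do not depend on $k$ or $\lambda$.

*Step 3: superposition.* If $2^{k-1}\le v<2^k$ and $k\ge4$, then $\Lambda(v)/\log v\le2R_k$. Thus (2.3) provides a subsequence along which
$$\frac{2^k\log(2R_k)}{\Phi(2^{k-1})}\to\infty .$$
Since $\Phi(v)\ge v$, we have $R_k\to\infty$ along it. We can therefore choose $k_1<k_2<\cdots$ such that Step 2 applies to each pair $(\lambda,k_\lambda)$ and, with $m_\lambda$ the corresponding value of $m$,
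$$\frac{\lambda\,\Phi(2^{k_\lambda-1})}{m_\lambda2^{k_\lambda}}\le2^{-\lambda}.$$

Construct the fields $\chi^{(\lambda)}$ and the events $G_\lambda$ independently for $\lambda=1,2,\dots$, and put
$$\zeta_{\mathbf i}=\sup_\lambda2^{k_\lambda-1}\chi^{(\lambda)}_{\mathbf i}.$$
By (4.11), only finitely many terms are nonzero a.s., and
$$\mathbb E\zeta_{\mathbf 0}\le\mathbb E\Phi(\zeta_{\mathbf 0})\le\Phi(0)+C\sum_\lambda2^{-\lambda}<\infty .$$
The field $\varepsilon=\zeta-\mathbb E\zeta_{\mathbf 0}$ is centered and is a factor of an i.i.d. field, so it is ergodic. Since $|\varepsilon_{\mathbf 0}|\le\max(\zeta_{\mathbf 0},\mathbb E\zeta_{\mathbf 0})$, we have $\mathbb E\Phi(|\varepsilon_{\mathbf 0}|)<\infty$.

Almost surely, infinitely many of the independent events $G_\lambda$ occur. On $G_\lambda$, (4.12) shows that the weighted mean of the errors is at least $c\lambda-\mathbb E\zeta_{\mathbf 0}$ at some time $n\ge T_{k_\lambda}$. Hence $\limsup_n\widetilde r_{n,h}(x)=+\infty$ a.s. ∎

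### 4.6. Proofs of the corollaries

For Corollary 1(i), take $v=W_n$ in (2.3) and use $T_W(W_n)=n$.

Under the hypothesis of Corollary 1(ii), we have $\log v\le\Lambda_W(v)^\beta$ for large $v$, so
$$\log\frac{\Lambda_W(v)}{\log v}\ge(1-\beta)\log\Lambda_W(v).$$
Parts (i) and (ii) of Theorem 3 now give the equivalence.

For Corollary 2, take $d=1$, $X_{\mathbf i}$ uniform on $[-1,1]$, $K=1_{[-1,1]}$, $x=0$, $r=0$ and $w_n=h_n$. Then $h_n$ is the selection probability, and we may change finitely many of its values. Apply the theorems to the field generated by $f-\int f$.

Case (i), including its optimality, is Theorem 1. In case (ii),
$$W_n\sim\beta^{-1}(\log n)^{1-\beta}e^{(\log n)^\beta},\qquad\Lambda_W(v)\sim(\log v)^{1/\beta}.$$
In case (iii),
$$W_n\sim\frac{(\log n)^{1+\beta}}{1+\beta},\qquad\Lambda_W(v)\asymp v^{1/(1+\beta)}.$$
In both cases $\liminf_n(n\log n)h_n/W_n>1$, so $W$ is admissible and Corollary 1(ii) applies. ∎
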